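# A Local-to-Global Theorem for Feature Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature differential privacy (feature DP) allows a public feature of each record to be disclosed and protects the rest. We determine, up to a polynomial, how much data is needed to train a generative model under this guarantee. The result holds for every feature map and every class of bounded real-valued tests on a countable record space.

Two quantities suffice. One is the non-private sample complexity $n$. The other is the sample complexity $m$ of ordinary differential privacy when all records share the same public feature. The feature-DP sample complexity lies between $\max\{n,m\}$ and $O(n^{3/2}m\sqrt{\log(1/\delta)}/\epsilon)$ for $\epsilon\le1$. Here accuracies differ by constant factors, and the upper bound evaluates $m$ at privacy $(1,\delta/n)$. Under pure privacy and at constant accuracy, the upper bound is $O(nm/\epsilon)$, which is optimal in the worst case.

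The algorithm for $\delta>0$ is a black-box reduction. It exposes the public features of only $n$ records and gives every other record ordinary differential privacy. We also prove reductions for proper learning with bounded losses under uniform convergence, and for density estimation.

## 1. Introduction

Differential privacy (DP) protects whole records, even when only part of each record is sensitive. Mahloujifar, Guo, Suh and Chaudhuri [1] proposed *feature DP*, which allows a function $\Psi(x)$ of each record $x$ to leak. In their experiments, diffusion models improve greatly once blurred training images are treated as public. They asked for algorithms that fully exploit this separation, and for theory in other learning scenarios.

Take the blurred images as an example, and call the set of all images with a given blur a *fiber*. If the whole dataset lay in one fiber, feature DP would coincide with ordinary DP. So feature-private generation is at least as hard as private generation inside one fiber. It is also at least as hard as generation without privacy. Are these the only two obstacles?

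The obvious approach is to split the data by public feature and treat each part privately. This fails for rich features. No two photographs have the same blur, so every part holds one record, and almost nothing can be learned privately from one record. Ignoring the public feature fails too, since a union of easy fibers can be impossible for ordinary DP. Existing general guarantees instead enumerate the values of the protected attribute [2, 3], so they need small fibers.

We show that, up to a polynomial, there is no third obstacle. The key step is to manufacture many independent samples inside one fiber from records that lie in other fibers.

**Our contributions:**

1. We prove a local-to-global theorem for synthetic data (Theorem 1). For every feature map and every class of bounded tests on a countable space, the sample complexity is polynomially related to $n$ and $m$. The upper bound is linear in $m$. Accuracies change by constant factors, and $\delta$ changes by a factor of $n$.
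2. We show that the product $nm$ is necessary in the worst case, up to a logarithmic factor when $\delta>0$ (Proposition 1). This matches our bound for pure privacy at constant accuracy. For approximate privacy, the best exponent of $n$ lies between $1$ and $3/2$, and we do not determine it.
3. Feature DP is not amplified by sub-sampling and does not protect membership [1]. We show that every feature-private generator can be replaced, at polynomial cost, by one whose $\epsilon$ decays inversely with the sample size and which fully protects all but $n$ records (Corollary 1). We also bound how much a $b$-bit public feature can help (Theorem 2).
4. For proper learning with a bounded loss that satisfies uniform convergence, we show that feature DP is polynomially equivalent to ordinary DP on $n$ fibers (Theorem 5). For density estimation, one fiber again suffices, with a converse for families closed under conditioning (Theorem 6).

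## 2. Related Work

- **Finite protected attributes:** Beimel, Nissim and Stemmer [3] showed that VC dimension governs label-private learning, by enumerating the labelings of a public sample. Our pure-privacy bound combines their method with a packing argument. Ghazi et al. [2] answer finitely many queries with sample complexity polylogarithmic in the number of protected values. Our main bound allows infinitely many values and infinitely many tests.
- **Public columns:** Maddock et al. [4] develop and empirically evaluate synthetic-data methods for tables with public columns. We study the sample complexity of this setting.
- **Public records:** A few public examples can make otherwise impossible private tasks feasible [3, 5, 6]. For query release, Bassily et al. [6] assume that complete records are public. Our algorithm sees only features in the clear.
- **Combinatorial characterizations:** Under ordinary DP, a Boolean class admits synthetic data exactly when its Littlestone dimension is finite [7, 8]. This link to online learning fails for real-valued tests. Linear tests on a Hilbert ball are online learnable but cannot be released privately [9]. Even for Boolean learning, the VC and Littlestone dimensions do not determine the private sample complexity [10, 11]. We therefore state our answer as a reduction.
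- **Sample and aggregate:** Splitting the data into blocks and privately aggregating the results goes back to [12]. PATE [13, 14] aggregates teachers' predictions at public points and then trains a student. Theorem 6 follows that plan, with sampling in place of voting. Nissim, Tsfadia and Yan [15] combine uniform convergence on blocks with a private interior-point algorithm. In our main reduction, the blocks need not agree at any public point or predict anything correctly there.

## 3. Preliminaries

**Notations:** The record space $\mathcal X$ is countable, which avoids questions of measurability. The feature map $\Psi:\mathcal X\to\mathcal U$ is onto, and $\mathcal X_u=\Psi^{-1}(u)$ is the fiber of $u$. For a tuple $S$, we write $\widehat S$ for its empirical distribution. Unless stated otherwise, $\alpha,\epsilon\in(0,1]$ and $\delta\in[0,1/2]$.

**Definition 1** (DP and feature DP [16, 1]). A mechanism $A$ on $\mathcal X^N$ is $(\epsilon,\delta)$-DP if
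$$\Pr[A(S)\in E]\le e^\epsilon\Pr[A(S')\in E]+\delta$$
for all events $E$ and all $S,S'$ that differ in one record. It is $(\epsilon,\delta)$-feature DP if this holds whenever the two differing records have the same value of $\Psi$.

By Proposition 1 of [1], this replacement guarantee implies the simulation-based insertion/deletion guarantee with the same parameters. The converse costs $(2\epsilon,(1+e^\epsilon)\delta)$.

We use three standard facts.

**Fact 1** (Sub-sampling [17]). Running a $(1,\delta)$-DP mechanism on $m$ out of $M$ records, drawn without replacement, is $(2m/M,\ \delta m/M)$-DP.

**Fact 2** (Composition [18]). For $\epsilon_0\le1$ and $\delta_1>0$, the composition of $n$ mechanisms, each $(\epsilon_0,\delta_0)$-DP, is
$$\big(\epsilon_0\sqrt{2n\ln(1/\delta_1)}+2n\epsilon_0^2,\ \ n\delta_0+\delta_1\big)\text{-DP}.$$

**Fact 3** (Exponential mechanism [19]). Suppose each member of a finite set $\mathcal C$ has a cost of sensitivity $1/K$. An $(\epsilon,0)$-DP mechanism can select a member whose expected cost exceeds the minimum by at most $2\ln|\mathcal C|/(\epsilon K)$.

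## 4. The Sample Complexity of Feature-Private Generation

Fix a nonempty class $\mathcal F$ of tests $f:\mathcal X\to[0,1]$, and define
$$d(P,Q)=\sup_{f\in\mathcal F}\big|\mathbb E_Pf-\mathbb E_Qf\big|.$$
This covers query workloads, neural discriminators, bounded kernels and Wasserstein distance on bounded spaces.

**Definition 2** (Generators). A *generator* maps a dataset to a distribution on $\mathcal X$. It has *error* $\alpha$ if, for every distribution $D$, its output $Q$ on i.i.d. records from $D$ satisfies $\mathbb E\,d(Q,D)\le\alpha$. A *generator for the fiber $u$* accepts only records in $\mathcal X_u$, and must be accurate only for $D$ supported there.

**Definition 3** (Sample complexities). Each of the following is a positive integer or $\infty$.

- $n(\alpha)$ is the least $n$ such that $\mathbb E_{S\sim D^n}\,d(\widehat S,D)\le\alpha$ for all $D$.
- $m(\alpha,\delta)$ is the least $m$ such that every fiber has a $(1,\delta)$-DP generator with $m$ records and error $\alpha$.
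- $N(\alpha,\epsilon,\delta)$ is the least sample size of an $(\epsilon,\delta)$-feature DP generator with error $\alpha$.

The first quantity does not involve privacy. The second never involves two different public values.

**Theorem 1** (Local-to-global). *For every $\Psi$ and $\mathcal F$, with $n=n(\alpha)$:*

1. $N(\alpha,\epsilon,\delta)\ \ge\ \max\{n(4\alpha),\ m(\alpha,\delta)\}.$
2. *If $\delta>0$, then*
$$N(5\alpha,\epsilon,\delta)\ \le\ \frac{10\,n^{3/2}\;m(\alpha,\delta/n)\,\sqrt{\ln(2/\delta)}}{\epsilon}.$$
3. $N(8\alpha,\epsilon,0)\ \le\ 6\,n\;m(\alpha,0)/(\alpha\epsilon).$

The product of $n$ and $m$ cannot be replaced by their sum.

**Proposition 1.** *Let $\alpha=1/100$. For all integers $r,b\ge1$ there is a problem with*
$$n(\alpha)=O(r),\qquad m(\alpha,0)=O(b),\qquad m(\alpha,\delta)=O\big(\sqrt{b\ln(2/\delta)}\big)\ \text{ for }\delta>0,$$
*such that*
$$N(8\alpha,\epsilon,0)\ge\frac{rb}{72\epsilon},\qquad N(8\alpha,\epsilon,\delta)\ge\frac{r\sqrt b}{18\epsilon}\ \text{ for }\delta\le\frac{\epsilon}{\sqrt b}.$$

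### 4.1 Amplification and membership privacy

Sub-sampling need not improve a given feature-private mechanism [1, Proposition 3]. For generation, the mechanism can always be replaced by one that does improve with more data.

**Corollary 1.** *Let $n=n(\alpha)<\infty$ and $\delta>0$. Suppose some $(1,\delta/n)$-feature DP generator has error $\alpha$ with $N_1$ records. Then, for every $\epsilon\le1$, there is an $(\epsilon,\delta)$-feature DP generator with error $5\alpha$ and sample size*
$$N'\le 10\,n^{3/2}N_1\sqrt{\ln(2/\delta)}/\epsilon .$$
*From its first $n$ records it reads only the public features. It is $(\epsilon,\delta)$-DP with respect to arbitrary changes of any other record. If its input is shuffled first, it is $(\epsilon,\delta+n/N')$-DP.*

### 4.2 How much can a public feature help?

Let $N_{\rm DP}$ be the analogue of $N$ under ordinary DP.

**Theorem 2.** *Suppose $\Psi$ takes at most $2^b$ values, where $b\ge1$. Let $n=n(\alpha)$ and $\delta>0$. Then*
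$$N_{\rm DP}(7\alpha,\epsilon,\delta)\le\frac{10\,n^{3/2}\,m(\alpha,\delta/n)\sqrt{\ln(2/\delta)}}{\epsilon}+\frac{3nb}{\alpha\epsilon}.$$

Since $m\le N$, disclosing $b$ bits per record saves at most a polynomial in $n$, $b$ and the accuracy and privacy parameters. The theorem is also a closure property of ordinary DP. When $n$ is bounded, a union of easy domains has a cost only logarithmic in their number.

## 5. Generation by Imputation

We reserve $n$ records and call their public features $\mathbf u=(u_1,\dots,u_n)$ the *anchors*. A *completion* of $\mathbf u$ is a tuple $y\in\mathcal X_{u_1}\times\dots\times\mathcal X_{u_n}$. Define
$$\rho(\mathbf u,P)=\inf\{d(\widehat y,P): y\text{ is a completion of }\mathbf u\}.$$
The reserved records are themselves a completion, so $\mathbb E\rho(\mathbf u,D)\le\alpha$. The anchors' fibers therefore support a good model of $D$, and it remains to find one privately.

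**Challenge 1: The fibers contain no data.** The generator for the fiber $u_i$ needs $m$ independent records from that fiber, and the remaining data may contain none. The conditional law of $D$ given $u_i$ may even be impossible to learn.

We do not need that law. We split the remaining data into blocks, and each block picks a completion that resembles the block as a whole. Different blocks may fill the same anchor in entirely different ways. Still, their $i$-th entries are i.i.d. from *some* distribution $P_i$ on $\mathcal X_{u_i}$, and the fiber generator works for every distribution. Convexity then shows that the average of the $P_i$ is close to $D$.

**Challenge 2: One record influences every anchor.** Changing a record can change its block's whole completion. However, it changes only one input of each fiber generator. Sub-sampling the blocks lets us compose all $n$ generators at a cost of about $\sqrt n$.

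> **Algorithm 1: Impute, privatize, average**
>
> **Require:** anchors $\mathbf u\in\mathcal U^n$; fiber generators $G_u$ taking $m$ records; data blocks $B_1,\dots,B_M\in\mathcal X^n$.
>
> 1. For each $j\le M$, let $y^j$ be the first completion of $\mathbf u$, in a fixed enumeration, with $d(\widehat{y^j},\widehat{B_j})\le\rho(\mathbf u,\widehat{B_j})+\alpha$.
> 2. Independently for each $i\le n$, draw distinct indices $j_1,\dots,j_m\le M$ uniformly, and set $Q_i=G_{u_i}(y_i^{j_1},\dots,y_i^{j_m})$.
> 3. Return $Q=\frac1n\sum_iQ_i$.

Step 1 is a non-private fitting problem, and any deterministic solver with this accuracy may be used. For images, it asks for deblurrings of the anchors that the tests cannot distinguish from a block of real images.

**Privacy analysis:** The blocks receive ordinary DP.

**Theorem 3.** *Let $\delta>0$, suppose every $G_u$ is $(1,\delta/n)$-DP, and set $M=\lceil 8m\sqrt{n\ln(2/\delta)}/\epsilon\rceil$. For every $\mathbf u$, Algorithm 1 is $(\epsilon,\delta)$-DP as a function of its $nM$ records.*

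**Utility analysis:** The error depends on the anchors only through $\rho$.

**Theorem 4.** *Let $n=n(\alpha)$ and $M\ge m$, and suppose every $G_u$ has error $\alpha$. For every $\mathbf u$, if the records are i.i.d. from $D$, then $\mathbb E\,d(Q,D)\le\rho(\mathbf u,D)+4\alpha$.*

**Case Study: Kernel tests.** Let $\Phi$ map $\mathcal X$ into the unit ball of a Hilbert space, and take the tests $(1+\langle w,\Phi(x)\rangle)/2$ with $\|w\|\le1$. Then $n(\alpha)\le\lceil1/(4\alpha^2)\rceil$. For $\alpha\le1/5$ and $\delta>0$, Theorem 1 gives
$$m(5\alpha,\delta)\ \le\ N(5\alpha,\epsilon,\delta)\ \le\ O\!\left(\frac{\sqrt{\ln(2/\delta)}}{\alpha^3\epsilon}\right)m(\alpha,\alpha^2\delta).$$
The overhead over the hardest fiber depends on neither the dimension, the kernel nor $\Psi$.

**Case Study: An ordered attribute.** Let $\mathcal X=\mathcal U\times\{1,\dots,k\}$, with the second coordinate protected. Suppose the tests are Boolean, have VC dimension $v\ge1$, and change value at most $s\ge1$ times along each fiber. Then $n(\alpha)=O(v/\alpha^2)$, and on a fiber $d$ is at most $s$ times the Kolmogorov distance.

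Distributions on $\{1,\dots,k\}$ can be learned to Kolmogorov error $\gamma$ under $(1,\delta)$-DP from $\mathrm{poly}(\log^*k,1/\gamma,\log(1/\delta))$ samples [20, 21]. Hence
$$N(\alpha,\epsilon,\delta)\le v^{3/2}\cdot\mathrm{poly}\big(\log^*k,\ s/\alpha,\ \log(v/\delta)\big)/\epsilon .$$
This includes halfspaces over $\mathbb Q^p\times\{1,\dots,k\}$. For that class, ordinary DP with negligible $\delta$ is impossible [20].

**Comparison with Ghazi et al., 2024:** For $k$ protected values and finitely many tests, the algorithm of [2] uses
$$\widetilde O\big(\sqrt{\ln k\,\ln(1/\delta)}\;\ln|\mathcal F|/(\alpha^2\epsilon)\big)$$
records. It is preferable when $k$ and $|\mathcal F|$ are moderate, and it also handles adaptive queries. Our bound depends on neither cardinality. In the last example it replaces a power of $\log k$ by a power of $\log^*k$.

## 6. Learning and Density Estimation

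### 6.1 Learning with a bounded loss

Learning can be easier than releasing the risk of every model, so it needs its own statement. Let $\mathcal W$ be countable and let $\ell:\mathcal W\times\mathcal X\to[0,1]$. Define $n(\alpha)$ using the tests $\ell(w,\cdot)$. A learner outputs some $w\in\mathcal W$, and its error is its expected excess population risk.

Let $N^\ell(\alpha,\epsilon,\delta)$ be the sample complexity of feature-private learning over all distributions. Let $m^\ell_k(\alpha,\epsilon,\delta)$ be the least sample size such that, for every $\mathbf u\in\mathcal U^k$, some $(\epsilon,\delta)$-DP learner has error $\alpha$ on all distributions with public marginal $\widehat{\mathbf u}$.

**Theorem 5.** *Let $n=n(\alpha)<\infty$. For all $\epsilon>0$ and $\delta\ge0$,*
$$N^\ell(9\alpha,\epsilon,\delta)\le n\big(1+m_n^\ell(\alpha,\epsilon,\delta)\big),$$
$$m_n^\ell\big(2\alpha,\,2\epsilon,\,(1+e^\epsilon)\delta\big)\le 2N^\ell(\alpha,\epsilon,\delta)+\lceil2n\ln(n/\alpha)\rceil .$$

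One fiber is not enough here. If the label is public, a constant classifier solves each fiber, however hard the full problem is.

### 6.2 Density estimation

Total variation distance has no uniform convergence on an infinite space. A reduction to one fiber still holds when the data come from a learnable family $\mathcal P$.

Write $D_u$ for $D$ conditioned on $\Psi=u$, and let $\mathcal P_u=\{D_u:D\in\mathcal P,\ D(\mathcal X_u)>0\}$. Measure error by expected total variation. Let $n_{\mathcal P}(\alpha)$ and $N_{\mathcal P}(\alpha,\epsilon,\delta)$ be the non-private and feature-private sample complexities of $\mathcal P$. Let $m_{\mathcal P}(\alpha,\delta)$ be the supremum over $u$ of the $(1,\delta)$-DP sample complexity of $\mathcal P_u$, with inputs in $\mathcal X_u$.

**Theorem 6.** *Let $\delta>0$, $n=n_{\mathcal P}(\alpha)$ and $m=m_{\mathcal P}(\alpha/n,\delta/n)$, with $n$ and $m$ finite. Then*
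$$N_{\mathcal P}(4\alpha,\epsilon,\delta)\le n+n_{\mathcal P}\Big(\frac{\alpha}{nm}\Big)\cdot\Big\lceil 8m\sqrt{n\ln(2/\delta)}/\epsilon\Big\rceil .$$
*Conversely, if $\mathcal P_u\subseteq\mathcal P$ for all $u$, then $N_{\mathcal P}(\alpha,\epsilon,\delta)\ge\max\{n_{\mathcal P}(\alpha),\,m_{\mathcal P}(\alpha,\delta)\}$.*

## 7. Discussion and Conclusion

Up to a polynomial, the data requirement of feature-private generation is fixed by two simpler problems: generation without privacy, and ordinary private generation within one fiber. Any algorithm or lower bound for the second problem transfers to feature DP.

Two limitations remain. First, for approximate privacy our worst-case bounds differ by a factor of about $\sqrt n$, which comes from composing the fiber generators. Second, our results concern sample complexity. Algorithm 1 makes polynomially many calls to a non-private fitting routine and to the fiber generators, and we make no claim about the running time of those routines.

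## Appendix: Proofs

We use three elementary observations throughout.

- The distance $d(P,Q)$ is a seminorm of $P-Q$. It is therefore convex, and $|\rho(\mathbf u,P)-\rho(\mathbf u,Q)|\le d(P,Q)$.
- Changing one of $K$ records moves $\widehat S$ by at most $1/K$ in $d$.
- If $K\ge n(\alpha)$, then $\mathbb E_{S\sim D^K}d(\widehat S,D)\le\alpha$. Indeed, $\widehat S$ is the average of the empirical distributions of its subsamples of size $n(\alpha)$.

**Proof of Theorem 3.** Changing one record changes one block, and hence at most one completion $y^j$. For each $i$, the column $(y_i^1,\dots,y_i^M)$ lies in $\mathcal X_{u_i}^M$ and changes in at most one entry.

Put $q=m/M$ and $L=\ln(2/\delta)\ge1$. By Fact 1, each $Q_i$ is $(\epsilon_0,q\delta/n)$-DP, where
$$\epsilon_0=2q\le\frac{\epsilon}{4\sqrt{nL}}.$$
The $n$ mechanisms use independent coins. Fact 2 with $\delta_1=\delta/2$ gives the parameters
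$$\epsilon_0\sqrt{2nL}+2n\epsilon_0^2\le\frac{\sqrt2\,\epsilon}4+\frac{\epsilon^2}{8L}\le\epsilon,\qquad q\delta+\frac\delta2\le\delta .$$
Averaging the $Q_i$ is post-processing. ∎

**Proof of Theorem 4.** Fix $\mathbf u$. The completions $y^1,\dots,y^M$ are i.i.d., being the same function of i.i.d. blocks. Each satisfies
$$d(\widehat{y^j},D)\le\rho(\mathbf u,\widehat{B_j})+\alpha+d(\widehat{B_j},D)\le\rho(\mathbf u,D)+\alpha+2d(\widehat{B_j},D).$$

Let $P_i$ be the law of $y_i^1$, and let $\bar P=\frac1n\sum_iP_i$. Then $\bar P$ is the expectation of the random distribution $\widehat{y^1}$. By Jensen's inequality,
$$d(\bar P,D)\le\mathbb E\,d(\widehat{y^1},D)\le\rho(\mathbf u,D)+3\alpha. \tag{1}$$

The indices in Step 2 are distinct and independent of the data. So $G_{u_i}$ receives $m$ i.i.d. samples from $P_i$, which is supported on $\mathcal X_{u_i}$. Thus $\mathbb E\,d(Q_i,P_i)\le\alpha$, and
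$$\mathbb E\,d(Q,D)\le\frac1n\sum_i\mathbb E\,d(Q_i,P_i)+d(\bar P,D)\le\rho(\mathbf u,D)+4\alpha .$$
No independence between different columns was needed. ∎

**Proof of Theorem 1.**

*Part 1.* On datasets within one fiber, feature DP is ordinary DP. Since $\epsilon\le1$, this gives $m(\alpha,\delta)\le N(\alpha,\epsilon,\delta)$.

Now let $G$ be any generator with $k$ records and error $\alpha$, and fix $D$. Draw $a_1,\dots,a_{2k}$ and $a'_1,\dots,a'_{2k}$ independently from $D$, and let $P=\widehat a$. Draw $k$ independent uniform indices, and let $Q$ be the output of $G$ on the corresponding $a_j$. This input is i.i.d. from $P$, so $\mathbb E\,d(Q,P)\le\alpha$.

Let $I$ consist of the first $k$ indices that were not drawn. Form $P'$ by replacing $a_j$ with $a'_j$ for $j\in I$. The pairs $(Q,P)$ and $(Q,P')$ have the same law, so $\mathbb E\,d(P,P')\le2\alpha$. By Jensen's inequality,
$$\mathbb E\,d(\widehat{a_I},D)\le\mathbb E\,d(\widehat{a_I},\widehat{a'_I})=2\,\mathbb E\,d(P,P')\le4\alpha .$$
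Since $a_I\sim D^k$, we conclude that $n(4\alpha)\le k$.

*Part 2.* Assume that $n$ and $m=m(\alpha,\delta/n)$ are finite. Let $x=(x_1,\dots,x_n)$ be the first $n$ records. Set $u_i=\Psi(x_i)$, and run Algorithm 1 on the next $nM$ records, with $M$ as in Theorem 3.

Changing some $x_i$ within its fiber has no effect on the output. Theorem 3 covers every other record. Since $x$ is a completion of $\mathbf u$,
$$\mathbb E\rho(\mathbf u,D)\le\mathbb E\,d(\widehat x,D)\le\alpha .$$
The anchors are independent of the blocks, so Theorem 4 gives error $5\alpha$. The sample size is $n(M+1)\le10n^{3/2}m\sqrt{\ln(2/\delta)}/\epsilon$.

*Part 3.* Let $m=m(\alpha,0)$, and identify each record with its point mass. Consider a subset of $\mathcal X_u$ whose pairwise distances exceed $4\alpha$. The closed balls of radius $2\alpha$ around its members are disjoint.

On input $(z,\dots,z)$, the generator $G_u$ lands in the ball around $z$ with probability at least $1/2$, by Markov's inequality. By group privacy, it does so with probability at least $e^{-m}/2$ on any fixed input. The subset therefore has at most $2e^m$ members. Fix a maximal such subset $\mathcal C_u$. Every point of $\mathcal X_u$ is within $4\alpha$ of it.

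Choose anchors as in Part 2, and let $S$ consist of $K=\lceil4nm/(\alpha\epsilon)\rceil$ further records. Apply Fact 3 to $\mathcal C=\prod_i\mathcal C_{u_i}$ with cost $d(\widehat y,\widehat S)$, and output $\widehat y$. The set $\mathcal C$ depends only on public features, so this mechanism is $(\epsilon,0)$-feature DP.

Rounding each $x_i$ to $\mathcal C_{u_i}$ gives a candidate of cost at most $4\alpha+d(\widehat x,D)+d(D,\widehat S)$. This has expectation at most $6\alpha$. Since $\ln|\mathcal C|\le2nm$, selection adds at most $\alpha$. Passing from $\widehat S$ to $D$ adds another $\alpha$. Finally, $n+K\le6nm/(\alpha\epsilon)$. ∎

**Proof of Corollary 1.** Restricting the given generator to fibers shows that $m(\alpha,\delta/n)\le N_1$. Use the generator from Part 2 above. After shuffling, the changed record is among the first $n$ with probability $n/N'$. For every other permutation, Theorem 3 applies. ∎

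**Proof of Theorem 2.** Reserve a sample $S$ of $K=\lceil2nb/(\alpha\epsilon)\rceil\ge n$ records. Use Fact 3 to select $\mathbf u\in\mathcal U^n$ with cost $\rho(\mathbf u,\widehat S)$.

By the definition of $n(\alpha)$, applied to the distribution $\widehat S$, some $n$-tuple has empirical distribution within $\alpha$ of $\widehat S$. So the minimum cost is at most $\alpha$. Since $\ln|\mathcal U^n|\le nb$, the selected anchors satisfy $\mathbb E\rho(\mathbf u,\widehat S)\le2\alpha$. Hence $\mathbb E\rho(\mathbf u,D)\le3\alpha$.

Now run Algorithm 1 on fresh records. Theorem 4 gives error $7\alpha$. A change in $S$ is covered by Fact 3 and post-processing, and any other change is covered by Theorem 3. The sample size $K+nM$ satisfies the stated bound. ∎

**Proof of Proposition 1.** Let $\mathcal X=\{1,\dots,r\}\times\{\pm1\}^b$ and $\Psi(i,z)=i$. The tests are
$$f_w(i,z)=\tfrac12\big(1+\langle w_i,z\rangle/\sqrt b\big),\qquad\|w_i\|_2\le1\text{ for all }i.$$
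Writing $\mu_i(P)=\mathbb E_P[z\,\mathbf 1\{\Psi=i\}]$, we have
$$d(P,Q)=\frac1{2\sqrt b}\sum_i\|\mu_i(P)-\mu_i(Q)\|_2 .$$

*Upper bounds.* A sample of size $n$ has expected error at most $\frac12\sum_i\sqrt{D(\mathcal X_i)/n}\le\frac12\sqrt{r/n}$. So $n(\alpha)=O(r)$.

Within a fiber, perturb each coordinate of the sample mean. Use Laplace noise of scale $2b/m$, or Gaussian noise of scale $O(\sqrt{b\ln(2/\delta)}/m)$. Clip to $[-1,1]^b$ and output the product distribution with that mean. This gives both bounds on $m$.

*The hard distribution.* Draw $\theta_1,\dots,\theta_r$ independently and uniformly from $[-1,1]^b$. Under $D_\theta$, the index $i$ is uniform, and $z$ has independent coordinates with mean $\theta_i$.

Suppose a feature-private generator with $N$ records and error $8\alpha=0.08$ outputs $Q$. Let $\tilde\theta_i$ be $r\mu_i(Q)$ clipped to $[-1,1]^b$. Then $\sum_i\mathbb E\|\tilde\theta_i-\theta_i\|_2\le0.16\,r\sqrt b$. Since $\mathbb E\|\theta_i\|_2^2=b/3$ and $\|\theta_i\|_2\le\sqrt b$,
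$$A:=\sum_i\mathbb E\langle\tilde\theta_i,\theta_i\rangle\ge\frac{rb}3-0.16\,rb\ge\frac{rb}6 .$$

*Pure privacy.* Condition on the public features, which are independent of $\theta$. By group privacy, the output law is at most $e^{\epsilon N}$ times the output law on one fixed dataset with those features. The latter does not depend on $\theta$. For $\lambda>0$, Jensen's inequality and Hoeffding's lemma give
$$e^{\lambda A}\le\mathbb E\exp\Big(\lambda\sum_i\langle\tilde\theta_i,\theta_i\rangle\Big)\le e^{\epsilon N+\lambda^2rb/2}.$$
Taking $\lambda=1/6$ yields $\epsilon N\ge rb/72$.

*Approximate privacy.* We use the fingerprinting method [9, 22]. For the $j$-th record $(i_j,z_j)$, let
$$T_j=\langle\tilde\theta_{i_j},\,z_j-\theta_{i_j}\rangle .$$
If $N_i$ records have feature $i$, the posterior mean of $\theta_i$ is $\sum_{j:i_j=i}z_j/(N_i+2)$. The output is independent of $\theta$ given the data. It follows that $\sum_j\mathbb ET_j=2A\ge rb/3$.

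Define $T_j'$ in the same way, but compute $\tilde\theta$ after replacing $z_j$ by an independent draw from the same conditional law. Then $\mathbb ET'_j=0$ and $\mathbb E|T_j'|\le\sqrt b$. Both $T_j$ and $T'_j$ are bounded by $2b$ in absolute value.

Apply feature DP to their positive and negative parts, conditionally on $\theta$ and both datasets. For $\delta\le\epsilon/\sqrt b$ this gives
$$\mathbb ET_j\le\sinh(\epsilon)\,\mathbb E|T_j'|+4b\delta\le6\epsilon\sqrt b .$$
Hence $N\ge r\sqrt b/(18\epsilon)$. ∎

**Proof of Theorem 5.**

*First inequality.* Take the anchors from the first $n$ records. Apply Step 1 of Algorithm 1 to $m_n^\ell(\alpha,\epsilon,\delta)$ blocks, and keep one uniformly random entry of each completion. Given $\mathbf u$, the kept entries are i.i.d. from $\bar P$, whose public marginal is $\widehat{\mathbf u}$. Run the DP learner for $\mathbf u$ on them.

A change in a block alters at most one kept entry. A change of an anchor record within its fiber alters nothing. So the learner is $(\epsilon,\delta)$-feature DP.

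The excess risks of any model under $D$ and under $\bar P$ differ by at most $2d(\bar P,D)$. By (1), this has expectation at most $8\alpha$. The total error is at most $9\alpha$.

*Second inequality.* Let $A$ be a feature-private learner with $N=N^\ell(\alpha,\epsilon,\delta)$ records, and fix $\mathbf u\in\mathcal U^n$. We build a DP learner with $K=2N+\lceil2n\ln(n/\alpha)\rceil$ records.

1. Create $N$ slots, and label them i.i.d. from $\widehat{\mathbf u}$, independently of the data.
2. For each value $v$ that labels $s_v$ slots, take the first $s_v$ records with feature $v$. If there are too few, pad with a fixed element of $\mathcal X_v$.
3. Place these records in the slots labeled $v$ in uniformly random order, and run $A$.

Changing one record causes at most two replacements in the selected multisets, each within a fiber. We can couple the random orders so that the two inputs to $A$ have the same public features and differ in at most two slots. Group privacy gives $(2\epsilon,(1+e^\epsilon)\delta)$-DP.

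Suppose $D$ has public marginal $\widehat{\mathbf u}$. If the padding were replaced by fresh draws from $D_v$, the input to $A$ would have law exactly $D^N$. Consider a value of mass $p\ge1/n$. Its numbers of slots and of records are independent, with $s\sim\mathrm{Bin}(N,p)$ and $c\sim\mathrm{Bin}(K,p)$. Therefore
$$\Pr[s>c]\le\mathbb E\,2^{s-c}=(1+p)^N(1-p/2)^K\le e^{-p(K/2-N)}\le\alpha/n .$$
Padding occurs with probability at most $\alpha$, so the error is at most $2\alpha$. ∎

**Proof of Theorem 6.** The converse follows by dropping privacy or restricting to a fiber. For the upper bound, let $M$ be as in Theorem 3, and proceed as follows.

1. Take anchors from the first $n$ records.
2. Split the rest into $M$ blocks of size $n_{\mathcal P}(\alpha/(nm))$. Learn a distribution $D^j$ from block $j$ without privacy.
3. Draw the entries $y_i^j\sim D^j_{u_i}$ independently. If $D^j(\mathcal X_{u_i})=0$, use a fixed point of the fiber.
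4. Perform Step 2 of Algorithm 1 with the private learners for the classes $\mathcal P_{u_i}$, obtaining $Q_1,\dots,Q_n$. If a class is empty, use a constant output.
5. Draw $z_i\sim Q_i$ independently, and run the non-private learner with error $\alpha$ on $(z_1,\dots,z_n)$.

Changing a record in a block changes one $D^j$. The draws in Step 3 can then be coupled so that each column changes in at most one entry. The proof of Theorem 3 shows that $(Q_1,\dots,Q_n)$ is $(\epsilon,\delta)$-DP in the blocks. Step 5 is post-processing, and the first $n$ records enter only through $\Psi$. This proves feature DP.

For accuracy, let $R^j$ have the public marginal of $D$ and the conditionals of $D^j$. Then
$$\mathbb E_{u}\,\mathrm{TV}(D_u,D^j_u)=\mathrm{TV}(D,R^j)\le\mathrm{TV}(D,D^j)+\mathrm{TV}(D^j,R^j)\le2\,\mathrm{TV}(D,D^j),$$
where $u$ follows the public marginal of $D$. The last step holds because $\mathrm{TV}(D^j,R^j)$ is the distance between the two public marginals.

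Step 4 reads $nm$ entries. They are independent given the anchors, the $D^j$ and the chosen indices, and the anchors are independent of the $D^j$. We can therefore couple these entries with independent draws from the true conditionals $D_{u_i}$. The coupling fails with probability at most $nm\cdot2\alpha/(nm)=2\alpha$.

With true draws, the pairs $(u_i,Q_i)$ are i.i.d., and $\mathbb E\,\mathrm{TV}(Q_i,D_{u_i})\le\alpha/n$. The $z_i$ are then i.i.d. from a law within $\alpha/n$ of $D$, so their joint law is within $\alpha$ of $D^n$.

The final learner's actual input is thus within $3\alpha$ of $D^n$ in total variation. Its expected error is at most $4\alpha$. ∎
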